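# A Simple Proof of the Equivalence of the Primal Dual and M-Path Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of Zadeh's theorem comparing the Primal Dual and M-Path methods on minimum cost flow problems with non-negative arc costs. As long as the two methods have produced the same flows, they solve the same maximum flow problem next, and they give the same permanent numbers to all nodes that are no farther from the source than the sink is. The proof rests on one observation: the set of nodes reachable by admissible arcs from the source *or the sink* never shrinks.

Zadeh also asserts that the numbers are computed in the same order. We prove this, up to ties, when M-Path stops each Dijkstra computation at the sink. When Dijkstra runs to completion, a five-node example shows that the assertion is false. For that version we prove it in the first round, and afterwards among the nodes that were no farther than the sink in the preceding round.

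## Introduction

The Primal Dual method of Ford and Fulkerson [6] is the form that Out-of-Kilter takes on a minimum cost flow problem. It raises node numbers across a cut until an augmenting path appears. The method of Edmonds and Karp [5] and Tomizawa [9], which Zadeh calls M-Path, finds its paths by Dijkstra's algorithm. Theorem 1 of Zadeh [10] states that the two methods use the same "relevant" network and compute the same node numbers on it, in the same order.

Zadeh's proof is an induction on the flows, with a second induction on the labeled nodes. At each step it splits the cut into two classes of arcs, one of which needs a separate estimate of path costs. This verifies the number given to the next labeled node. It leaves implicit why every relevant node is labeled by the time Primal Dual stops at the sink.

We show here that no cut has to be analyzed. Because the set reachable from the source or the sink never shrinks, a node left unlabeled when the sink is reached has never been labeled at all. Its number has therefore been raised exactly when the sink's has, and the two numbers are equal. This identifies the labeled nodes as the relevant ones, in all rounds at once.

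The closest other work we know is Bertsekas [2, Section 3.2], who proves Primal Dual equivalent to the shortest path method in which Dijkstra stops at the sink. That stopping rule is standard [1], [7]. His comparison is made in modified costs, from common starting numbers. Zadeh's theorem also requires describing the labeled nodes by their true distances, and comparing methods whose starting numbers differ. Our observation supplies both.

The remaining ingredients are not new. Identity (1) below is the device of [5] and [9], and the view of Dijkstra's algorithm as a sequence of raises is well known (see [8]). Related monotonicity properties, for distances from the source and to the sink, appear in [3, Lemma 6].

The claim about order depends on where Dijkstra stops. Zadeh's worked example stops at the sink, and with that rule we prove his whole theorem. His formal description computes distances to all nodes. With that rule we prove everything except the claim about order, which is false and is replaced by a restricted one.

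## Description of the Two Methods

Let $G$ be a finite network with source $s$, sink $t\ne s$, finite capacities, zero lower bounds and non-negative costs. Given a flow $f$, the *augmentation network* $G^f$ contains every unsaturated arc at its own cost, and the reverse of every arc with positive flow at the opposite cost. Parallel arcs are kept separate. Paths may repeat nodes, but augmenting paths do not.

Both methods start from $f^0=0$ and pass from $f^k$ to $f^{k+1}$ in *round* $k$. Let $D^k(v)$ be the cost of a shortest path from $s$ to $v$ in $G^{f^k}$, or $+\infty$ if there is no path. The methods halt when the required flow is reached or $t$ is unreachable, so we consider only rounds with $D^k(t)<\infty$.

Relative to node numbers $p$, an arc $(u,v)$ of cost $d$ has *modified cost* $p(u)+d-p(v)$. The arc is *admissible* if this is zero, and a path is admissible if all its arcs are. We always have $p(s)=0$, so summing along any path $P$ from $s$ to $v$ gives

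$$\text{modified cost of }P\;=\;\text{cost}(P)-p(v).\tag{1}$$

### Review of M-Path [5], [10]

Start with node numbers $\pi^0=0$. Round $k$ is as follows.

1) Apply Dijkstra's algorithm to $G^{f^k}$ with costs modified by $\pi^k$. Let $\sigma^k(v)$ be the distance from $s$ to $v$ in these costs. When $v$ is labeled, it receives the permanent number $\pi^{k+1}(v)=\pi^k(v)+\sigma^k(v)$.

2) End the labeling in one of two ways, the same in every round.

   a) *Full M-Path* labels every reachable node. The other nodes receive $+\infty$ and are discarded, since no augmentation can make them reachable.

   b) *Stopped M-Path* ends once $t$ and the nodes tied with it are labeled. Every other node receives $\pi^{k+1}(v)=\pi^k(v)+\sigma^k(t)$.

3) Augment along $s$-$t$ paths of cost $D^k(t)$, fewest arcs first, until none remains.

We use only the standard property of Dijkstra's algorithm [4]: for non-negative costs, it computes the distances from $s$ and labels the nodes in non-decreasing order of distance. The modified costs do stay non-negative. Both $\sigma^k$ and $\min\{\sigma^k,\sigma^k(t)\}$ increase along an arc by at most its modified cost, and by (1) step 3 reverses only arcs that are admissible for $\pi^{k+1}$.

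### Review of Primal Dual [6], [10]

Start with node numbers $p=0$, and write $\hat\pi^k$ for the value of $p$ when round $k$ begins. Round $k$ is as follows.

1) Let $S$ be the set of nodes reachable from $s$ by admissible paths. These nodes are permanently labeled for this round.

2) If $t\notin S$, let $\delta$ be the least modified cost of an arc leaving $S$. Add $\delta$ to $p(v)$ for all $v\notin S$ and return to step 1. We call this a *raise*.

3) If $t\in S$, augment along admissible $s$-$t$ paths until none remains.

A raise lowers modified costs only on arcs leaving $S$, and by their minimum. An augmentation creates only reverses of admissible arcs, which are admissible. Thus modified costs stay non-negative, and no negative cycle arises. Every raise has $\delta>0$ and enlarges $S$.

When comparing orders, we regard nodes that enter $S$ together as labeled simultaneously. The same applies in M-Path to nodes with equal $\sigma^k$.

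## A Bad Example for Full M-Path

Two units are to be sent through the following network, in which every capacity is 1.

| Arc | $(s,b)$ | $(b,t)$ | $(s,c)$ | $(c,b)$ | $(s,a)$ | $(a,t)$ |
|---|---|---|---|---|---|---|
| Cost | 0 | 0 | 0 | 1 | 2 | 1 |

In round 0, both methods send one unit along $sbt$, the only path of cost zero. Primal Dual makes no raise, while full M-Path gives node $a$ the number 2. In round 1 we have the following values.

| Node | $s$ | $c$ | $b$ | $a$ | $t$ |
|---|---|---|---|---|---|
| $D^1$ | 0 | 0 | 1 | 2 | 3 |
| $\hat\pi^1$ | 0 | 0 | 0 | 0 | 0 |
| $\pi^1$ | 0 | 0 | 0 | 2 | 0 |
| $\sigma^1$ | 0 | 0 | 1 | 0 | 3 |

No node is farther than $t$. Primal Dual starts with $S=\{s,c\}$ and labels $b$, $a$, $t$ in that order, by three raises of 1. Full M-Path labels $a$ before $b$, since $\sigma^1(a)<\sigma^1(b)$. The final numbers agree, but the orders differ however ties are broken.

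The example also illustrates the proof. The first augmentation removes $b$ from $S$, but $b$ can still be reached from $t$ along the admissible reverse arc $(t,b)$.

## Detailed Comparison of the Two Methods

**Definition:** A node $v$ is *relevant* in round $k$ if $D^k(v)\le D^k(t)$. The *relevant network* is formed by the shortest paths in $G^{f^k}$ from $s$ to the relevant nodes.

**Theorem 1:** *Suppose that Primal Dual and either version of M-Path have produced the same flows $f^1,\dots,f^k$, and that $D^k(t)<\infty$. Then in round $k$:*

1) *The two methods solve the same maximum flow problem, on the relevant network.*

2) *Both permanently label every relevant node $v$, and both give it the number $D^k(v)$.*

3) *Stopped M-Path labels the relevant nodes in the same order as Primal Dual. Full M-Path does so when $k=0$. When $k\ge1$, it does so among the nodes that were relevant in round $k-1$.*

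**Proof:** Write $D=D^k$. Admissibility refers to the current numbers $p$ of Primal Dual. Since modified costs are non-negative, (1) shows that throughout the labeling of round $k$,

$$p(v)\le D(v),\quad\text{with equality if and only if } v\in S.\tag{2}$$

It also shows that the admissible paths from $s$ are exactly the shortest paths to nodes of $S$.

*a) The set $R$ of nodes reachable by admissible paths from $s$ or from $t$ never shrinks, over the whole run of Primal Dual.*

A raise changes modified costs only on arcs with exactly one end in $S$. A node of $S$ is reached from $s$ by an admissible path inside $S$. A node of $R\setminus S$ is reached from $t$ by an admissible path outside $S$, since no admissible arc leaves $S$. Both paths stay admissible.

An augmentation along $P$ deletes only arcs of $P$. Any node of $R$ can still be reached by going backwards along $P$ from $t$, and joining the node's old path where that path last meets $P$.

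*b) When $t$ is labeled, $S$ is the set of relevant nodes.*

The sink has received every raise since the start of round 0, so $p(v)\le p(t)$ for all $v$. Since $t\in S$, we have $R=S$. By a), a node now outside $S$ has never been in $R$, hence never in $S$. It too has received every raise, so its number is $p(t)$. Therefore (2) gives

$$D(v)=p(v)\le p(t)=D(t)\quad\text{for } v\in S,$$

$$D(v)>p(v)=p(t)=D(t)\quad\text{for } v\notin S.$$

Thus Primal Dual labels exactly the relevant nodes, with the numbers $D$, and its admissible paths from $s$ form the relevant network. By (1), at every stage of the flow computation an $s$-$t$ path is admissible exactly when its cost is $p(t)=D(t)$. These are the paths available to M-Path. This proves 1).

*c) The two orders agree on the nodes where $\pi^k=\hat\pi^k$.*

By (1), $\sigma^k=D-\pi^k$. Hence M-Path labels nodes in order of $D-\pi^k$, and gives them the numbers $D$. By (2), Primal Dual labels $v$ when the raises of the round add up to $D(v)-\hat\pi^k(v)$. This proves c).

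Full M-Path labels all reachable nodes, so 2) holds for it. Then 3) follows from c), because $\pi^0=\hat\pi^0$, and for $k\ge1$ we have $\pi^k=D^{k-1}=\hat\pi^k$ on the nodes relevant in round $k-1$.

For stopped M-Path, suppose $\pi^k=\hat\pi^k$ on all nodes, as is true for $k=0$. By c), the two methods label the same nodes, in the same order and with the same numbers. Both add $D(t)-\pi^k(t)$ to all other numbers, so $\pi^{k+1}=\hat\pi^{k+1}$. The supposition therefore persists from round to round, and 2) and 3) follow. ∎

## Consequences

If both methods use the same rule to choose among the available augmenting paths, part 1) shows that they produce the same flows in every round.

Step b) gives all of Primal Dual's node numbers, including the temporary ones:

$$\hat\pi^{k+1}(v)=\min\{D^k(v),\,D^k(t)\}.$$

Steps a) and b) show that a relevant node stays relevant in all later rounds. Hence, when full M-Path and Primal Dual order two relevant nodes differently, at least one of the two is relevant for the first time, as node $a$ is in the example.
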